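# Collective Attacks and the Possible Complexities of Repairing under Fixed Integrity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset repairs under denial constraints (DCs) and local-as-view tuple-generating dependencies (LTGDs) are the preferred extensions of an argumentation framework with collective attacks. Deciding whether a fact lies in all repairs is tractable for either class alone, and $\Pi_2^p$-complete for some fixed combination. We ask which other complexities a fixed combination can have. We show that all of them occur: every non-trivial language in $\Pi_2^p$ is polynomial-time many-one equivalent to this problem for some fixed set of DCs and LTGDs with constants. The proof uses a collective attack to detect facts that are missing from the input. If deterministic and nondeterministic double-exponential time differ, then brave reasoning has no such universality for NP, and collective attacks among facts strictly enlarge the range of complexities of a natural subclass of constraints. Finally, if $\mathrm P\ne\mathrm{NP}$, then repair existence and brave reasoning have infinitely many incomparable complexities already for keys and inclusion dependencies.

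## 1 Introduction

A database that violates its integrity constraints (ICs) can usually be repaired in many ways. When only deletions are allowed, the repairs are the maximal consistent subsets. Each fixed set $B$ of ICs then gives three decision problems: whether a non-empty repair exists ($\mathrm{REP}_B$), whether a given fact lies in some repair ($\exists\mathrm{REP}_B$, *brave* reasoning), and whether it lies in all repairs ($\forall\mathrm{REP}_B$, *cautious* reasoning).

Mahmood, Virtema, Barlag and Ngonga Ngomo [1] study these problems through argumentation. They translate databases with DCs and LTGDs into frameworks with collective attacks (SETAFs), and databases with functional and inclusion dependencies (FDs and IDs) into plain frameworks. In both settings, one kind of constraint alone gives polynomial-time problems. Suitable combinations make the first two problems NP-complete and the third $\Pi_2^p$-complete. Worst-case data complexity therefore does not distinguish collective attacks from individual ones.

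In this paper, we ask what lies between these extremes. *Which complexities can a fixed set of constraints have, and do collective attacks add any?*

Our main result answers the first question completely for cautious reasoning. Up to polynomial-time many-one equivalence, every non-trivial language in $\Pi_2^p$ is a problem $\forall\mathrm{REP}_B$. For example, there is a fixed $B$ for which cautious reasoning is equivalent to graph isomorphism. We answer the second question, under a complexity assumption, for *layered* sets of constraints, in which no relation occurs both in a DC and in the body of an LTGD. We also show that brave reasoning behaves differently from cautious reasoning. Table 1 lists the results with their assumptions.

The main difficulty is the upper bound. A hardness proof for a language $L$ builds a database that offers every possible value for every bit of a witness. An arbitrary database may offer only some of these values, and finding a witness within such lists can be harder than $L$. Graph isomorphism with lists, for instance, is NP-complete [14]. We solve this with a single DC on four facts. Once the database offers a real choice at two places, this DC creates repairs that expose every value missing elsewhere.

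| ICs | Problem | Result | Assumption |
|---|---|---|---|
| DCs + LTGDs | $\forall\mathrm{REP}_B$ | every non-trivial $\Pi_2^p$ degree occurs (Thm. 7) | none |
| layered | $\forall\mathrm{REP}_B$ | every non-trivial coNP degree occurs (Thm. 7) | none |
| layered, binary DCs | $\forall\mathrm{REP}_B$ | some coNP degree is missed (Cor. 9) | $\mathrm{EE}\neq\mathrm{NEE}$ |
| DCs + LTGDs | $\mathrm{REP}_B$, $\exists\mathrm{REP}_B$ | some NP degree is missed (Cor. 9) | $\mathrm{EE}\neq\mathrm{NEE}$ |
| keys + IDs | $\mathrm{REP}_B$, $\exists\mathrm{REP}_B$ | infinitely many incomparable degrees, and tractability is undecidable (Thm. 13) | $\mathrm P\neq\mathrm{NP}$ |

*Table 1: Summary of results. A degree is a class of polynomial-time many-one equivalent problems.*

**Related Work.** Chomicki and Marcinkowski [7] proved $\Pi_2^p$-completeness of consistent query answering under FDs and IDs. Afrati and Kolaitis [2] and Marconi and Rosati [16] give worst-case bounds for many further classes. The link between DCs and SETAFs is due to Bienvenu and Bourgaux [4]. Problem-by-problem classifications are known for self-join-free queries under primary keys [12] and, for first-order rewritability, with unary foreign keys added [10].

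The closest work on repairs is that of Fontaine [9] and of Lutz and Wolter [15], who relate such classifications to the classification of constraint satisfaction problems. They show that certain dichotomies are hard to prove, which leaves open whether they hold.

Our main theorem is modelled on the result of Feder and Vardi [8] that certain fragments of the logic SNP contain a problem equivalent to each NP problem. Partly prescribed witnesses also arise in ontology-mediated querying, where Hernich et al. [11] handle them by proving a version of Ladner's theorem for the prescribed problem. We instead make incomplete inputs easy, which gives equivalence with an arbitrary language. Our treatment of existential quantifiers follows the hardness proofs in [7, 1]. Section 4 combines delayed diagonalization [13, 18], in the manner used for homomorphism problems in [5], with the encoding of equations by FDs and IDs [6, 17].

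## 2 Preliminaries

**Databases and Integrity Constraints.** A database is a finite set of facts. A *DC* has the form $\forall\mathbf x\,\neg(\varphi\wedge\beta)$, where $\varphi$ is a conjunction of relational atoms and $\beta$ is a Boolean combination of equalities. It is *binary* if $\varphi$ has at most two atoms, as for FDs and keys. An *LTGD* has the form $\forall\mathbf x\,(\alpha\to\exists\mathbf y\,\psi)$, where $\alpha$ is one relational atom and $\psi$ is a conjunction of such atoms. The relation of $\alpha$ is its *source*. Terms may be variables or constants, and we omit universal quantifiers. An *ID* is written $R[X]\subseteq S[Y]$, where $X$ and $Y$ are lists of attributes without repetitions. A set of DCs and LTGDs is *layered* if no source occurs in a DC.

**Repairs.** Fix a finite set $B$ of DCs and LTGDs. A *repair* of $T$ is a maximal subset of $T$ that satisfies $B$. The input of $\mathrm{REP}_B$ is a database $T$. The input of $\exists\mathrm{REP}_B$ and $\forall\mathrm{REP}_B$ is a database $T$ and an arbitrary fact $s\in T$. The first two problems are in NP and the third is in $\Pi_2^p$ [1].

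Every consistent subset extends to a repair, and DCs are preserved under taking subsets. Moreover, $T$ has a largest subset $\mathrm{pre}(T)$ satisfying the LTGDs. It is computed in polynomial time by repeatedly deleting unsupported facts [1, 2]. If $T$ satisfies the DCs, then $\mathrm{pre}(T)$ is its only repair.

**Argumentation.** In the SETAF of [1], each minimal set $C$ of facts violating a DC yields the attacks $(C\setminus\{f\},f)$ for $f\in C$. Binary DCs thus yield no collective attacks among facts. Repairs are the preferred extensions, so brave and cautious reasoning are credulous and skeptical acceptance. Our proofs work directly with repairs.

**Complexity.** We write $\equiv$ for polynomial-time many-one equivalence. A language is *non-trivial* if neither it nor its complement is empty. *Search reduces to decision* for $L\in\mathrm{NP}$ if, for some NP witness relation defining $L$, witnesses can be found in polynomial time with an oracle for $L$. Bellare and Goldwasser [3] proved that this fails for some $L\in\mathrm{NP}$ if $\mathrm{EE}\ne\mathrm{NEE}$. Here EE and NEE are their deterministic and nondeterministic double-exponential time classes.

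## 3 Simulating $\Pi_2^p$ via Cautious Reasoning

We first express a language as a colouring problem on a grid. We then translate this problem into constraints and analyse them on arbitrary databases. The last subsection shows the limits of such simulations.

### 3.1 Simulating Languages via Window Systems

Let $\Lambda=\{\triangleright,0,1,\triangleleft\}$. For $w\in\{0,1\}^*$, put $n=|w|+1$ and $u_0\cdots u_n=\triangleright\,w\,\triangleleft$. Write $i^-=\max(i-1,0)$. A *colouring with $r$ layers* is a map $g\colon\{0,\dots,n\}^2\to\{0,1\}^r$. Its *window* at $(i,j)$ is
$$\big(u_i,\ u_j,\ g(i,j),\ g(i^-,j),\ g(i,j^-),\ g(i^-,j^-)\big).$$

**Definition 1.** A *window system* is a tuple $W=(k,r,G,H)$ with $1\le k\le r$ and $G,H\subseteq\Lambda^2\times\{0,1\}^{4r}$. A colouring is *valid* if all its windows are in $G$ and at least one is in $H$. The language $L(W)$ consists of the words $w$ for which every choice of the first $k$ layers extends to a valid colouring.

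**Lemma 2.** *For every non-trivial $L\in\Pi_2^p$ there is a window system $W$ such that:*

1. *$L(W)\equiv L$;*
2. *for every $w$, the all-zero and the all-one colouring are valid;*
3. *if $w\notin L(W)$, then some choice of the first $k$ layers has no valid extension and contains at least two zeros and two ones.*

*If $L\in\mathrm{coNP}$, we can take $k=r$.*

*Proof.* Choose a polynomial $\ell$ and a nondeterministic polynomial-time machine $N$ such that $x\in L$ iff $N$ accepts $(x,y)$ for all $y\in\{0,1\}^{\ell(|x|)}$. Let $\mathrm{code}(x)$ be $x$ with every bit doubled, followed by $01$.

We may assume that $N$ has one tape with several tracks. It finds $\mathrm{code}(x)$ and $y$ at the start of the first two tracks, ignores what follows them, and never accepts before reading a complete code. By clocking $N$, we may assume that all computations on $(x,y)$ take exactly $t(|x|)$ steps and visit fewer than $t(|x|)$ cells. Here $t(|x|)>\ell(|x|)$ is polynomially bounded and computable in time polynomial in $|x|$. Call $w$ *proper* if it begins with $\mathrm{code}(x)$ for some $x$ with $t(|x|)\le n$.

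Consider the usual tableau of an accepting computation. Row $j$ holds the configuration after $j$ steps in columns $1,\dots,n-1$, and halting configurations are repeated. Row $0$ has $w$ on its first track, row $n$ is accepting, and the head never enters column $0$ or $n$. If cells are annotated with the transition taken, these conditions are expressed by a fixed set of *legal* windows, since $\triangleright$ and $\triangleleft$ reveal the border.

Encode cell contents by non-constant bit vectors in layers $2,\dots,r$. Require layer $1$ to agree with the second track in row $0$, columns $1,\dots,n-1$, and leave it free elsewhere. An improper word has no legal colouring. For a proper word, a choice of layer $1$ has a legal extension iff $N$ accepts the corresponding pair $(x,y)$.

Let $k=1$ and let $H$ contain all windows. Let $G$ contain the legal windows and the windows whose $4r$ bits are all equal. This gives (2). Adjacent cells share a window, so a valid colouring is either entirely legal or constant. The four corners of layer $1$ are free, so a choice without a legal extension can be given the corner values $0,0,1,1$. It then has no valid extension. This proves (3), and shows that $w\in L(W)$ iff $w$ is proper and encodes a member of $L$. Now (1) follows, using $x\mapsto\mathrm{code}(x)0^{t(|x|)}$ in one direction and a fixed non-member of $L$ for improper words in the other.

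If $L\in\mathrm{coNP}$, let $N$ instead accept the complement of $L$, with $\ell=0$. Put $k=r$, let $G$ contain all windows, and let $H$ contain the illegal ones. Then $w\notin L(W)$ iff $w$ is proper and encodes a non-member of $L$, which gives (1). Every cell of a legal colouring contains a zero and a one, which gives (2) and (3). ∎

### 3.2 Simulating Window Systems via DCs and LTGDs

Fix $W=(k,r,G,H)$. We use two further constants, $\mathsf{min}$ and $\mathsf{max}$, and five *base* relations:

- $E(x,\lambda,x')$ says that position $x$ has label $\lambda$ and predecessor $x'$.
- $\mathit{Cmp}(x,y,c)$ says that $c$ is the truth value of $x\le y$.
- $\mathit{Good}$ and $\mathit{Hit}$ list $G$ and $H$.
- $\mathit{Ok}$ is unary and provides the fact $o:=\mathit{Ok}(0)$.

A *slot* is a triple $p=(i,x,y)$ with $i\in\{1,\dots,r\}$. The fact $V(p,b)$ gives it the value $b$. A slot is *double* in a set of facts if the set contains both $V(p,0)$ and $V(p,1)$. The triple $(0,0,0)$ is not a slot, and we call $V(0,0,0,0)$ and $V(0,0,0,1)$ the *switch facts*. Finally, $\mathit{Chk}(x,y)$ demands a good window at $(x,y)$.

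For $\mathbf z=(\lambda,\mu,\mathbf b^1,\dots,\mathbf b^4)$, let $\mathrm{win}(x,y,\mathbf z)$ abbreviate
$$\exists x'y'\Big(E(x,\lambda,x')\wedge E(y,\mu,y')\wedge\bigwedge_{i=1}^r\big(V(i,x,y,b^1_i)\wedge V(i,x',y,b^2_i)\wedge V(i,x,y',b^3_i)\wedge V(i,x',y',b^4_i)\big)\Big).$$

**Definition 3.** The set $B_W$ has three parts. The first consists of the following *tests*. Each is written as DCs with the additional atom $o$, so that it is enforced only when $o$ is present.

- **(T1)** If $E(x,\lambda,x')$, then $\lambda\in\Lambda$ and $x'\ne\mathsf{max}$. Moreover, $\lambda=\triangleleft$ iff $x=\mathsf{max}$, and the conditions $\lambda=\triangleright$, $x=\mathsf{min}$ and $x'=x$ are equivalent.
- **(T2)** The first attribute of $E$ determines the other two.
- **(T3)** If $E(x,\lambda,z)$ and $E(y,\mu,z)$ with $x,y\ne\mathsf{min}$, then $x=y$.
- **(T4)** If $\mathit{Cmp}(x,x,c)$, then $c=1$. If $\mathit{Cmp}(x,y,1)$, $E(x,\lambda,x')$ and $\mathit{Cmp}(x',y,c)$, then $c=1$. If $\mathit{Cmp}(x,y,1)$ and $\mathit{Cmp}(y,x,1)$, then $x=y$.
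- **(T5)** Every $\mathit{Good}$-tuple is in $G$, and every $\mathit{Hit}$-tuple is in $H$.

The second part consists of two DCs on $V$.

- **(D1)** Every $V$-fact is a switch fact or has the form $V(p,b)$ with $p$ a slot and $b\in\{0,1\}$.
- **(D2)** There are no slots $p,q,q'$ with $q\neq p$ and $q'\ne p$ such that
$$V(p,0)\wedge V(p,1)\wedge V(q,0)\wedge V(q',1).$$

The third part consists of LTGDs.

- **(L1)** $V(i,x,y,b)\to o$.
- **(L2)** $V(i,x,y,b)\to\exists j\,u\,v\,\big(V(j,u,v,0)\wedge V(j,u,v,1)\big)$, for each constant $i\in\{k+1,\dots,r\}$.
- **(L3)** $V(0,0,0,b)\to\mathit{Chk}(\mathsf{max},\mathsf{max})$.
- **(L4)** $\mathit{Chk}(x,y)$ implies $o$, both switch facts, $\mathit{Good}(\mathbf z)$ for all $\mathbf z\in G$, and $\mathit{Hit}(\mathbf z)$ for all $\mathbf z\in H$.
- **(L5)** $\mathit{Chk}(x,y)\to\mathit{Chk}(\mathsf{max},\mathsf{max})\wedge\mathit{Chk}(x,x)\wedge\mathit{Chk}(y,x)$.
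- **(L6)** $\mathit{Chk}(x,y)\to\exists\lambda\,x'c\,\big(E(x,\lambda,x')\wedge\mathit{Chk}(x',y)\wedge\mathit{Cmp}(x,y,c)\big)$.
- **(L7)** $\mathit{Chk}(x,y)\to\exists\mathbf z\,\big(\mathrm{win}(x,y,\mathbf z)\wedge\mathit{Good}(\mathbf z)\big)$.
- **(L8)** $\mathit{Chk}(x,y)\to\exists u\,v\,\mathbf z\,\big(\mathit{Chk}(u,v)\wedge\mathrm{win}(u,v,\mathbf z)\wedge\mathit{Hit}(\mathbf z)\big)$.

If $k=r$, we omit (L1)–(L3) and the switch facts in (L4). Then $\mathit{Chk}$ is the only source, so $B_W$ is layered.

In the absence of double slots, (L2) and (L3) admit values in the layers above $k$ only together with a valid colouring. The next example shows how (D2) detects missing values.

**Example 4.** Take four slots with both values available. The maximal sets satisfying (D2) are of two kinds. Six of them assign $0$ to two slots and $1$ to the other two. Eight make one slot $p$ double and give the other three a common value.

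Now delete $V(q,0)$ from the database. A set of the second kind with $p\ne q$ and common value $0$ loses this fact but remains maximal, so it leaves $q$ without any value. An LTGD can notice this. Under the FD "slot determines value", every maximal set would simply give $q$ the value $1$. ◁

### 3.3 Repairs of Arbitrary Databases

Call $T$ *clean* if $o\in T$ and $T$ passes all tests. The base facts of a clean database lie in every repair, because they occur in no other DC and in no LTGD body.

A clean database *spells* $w$ if it contains facts $E(a_i,u_i,a_{i^-})$ for $0\le i\le n$, where $a_0=\mathsf{min},a_1,\dots,a_n=\mathsf{max}$ are distinct and $u_0\cdots u_n=\triangleright w\triangleleft$. By (T2), the word and the elements $a_i$ are unique, and they are found by following $E$ from $\mathsf{max}$. The *grid slots* are the slots $(l,a_i,a_j)$. The *goal facts* are all facts $\mathit{Chk}(a_i,a_j)$ and, if $k<r$, the two switch facts.

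**Lemma 5.** *Let $T$ be clean. Let $P\subseteq T$ be consistent and contain a $\mathit{Chk}$-fact or, if $k<r$, a switch fact. Then $T$ spells a word, and $P$ contains all goal facts and no other $\mathit{Chk}$-facts.*

*Proof.* By (L3), $P$ contains a $\mathit{Chk}$-fact in either case. Let $X$ be the set of elements in the $\mathit{Chk}$-facts of $P$. By (L5), (L6) and (T2), we have $\mathsf{max}\in X$, and $E$ defines a predecessor map $\pi\colon X\to X$.

For $x\in X$ and $i\ge0$, the set $P$ contains $\mathit{Chk}(\pi^ix,x)$, and hence a $\mathit{Cmp}$-fact for this pair. Induction with (T4) gives $\mathit{Cmp}(\pi^ix,x,1)\in P$. If $x$ lies on a cycle of $\pi$, we obtain both $\mathit{Cmp}(\pi x,x,1)$ and $\mathit{Cmp}(x,\pi x,1)$. Then $\pi x=x$ by (T4), and $x=\mathsf{min}$ by (T1).

So every element of $X$ reaches $\mathsf{min}$. By (T3), $X$ is a single path. By (T1), it starts at $\mathsf{max}$ and has labels of the required form. The goal facts follow from $\mathit{Chk}(\mathsf{max},\mathsf{max})$ by (L4)–(L6). ∎

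Call $T$ *complete for $w$* if it is clean, spells $w$, and contains:

- all goal facts,
- a $\mathit{Cmp}$-fact for each pair $(a_i,a_j)$,
- the $\mathit{Good}$- and $\mathit{Hit}$-facts for all of $G$ and $H$, and
- both values for every grid slot.

Such a database may contain further facts.

**Lemma 6.** *Let $T$ be complete for $w$ and let $s$ be a goal fact. Then $s$ lies in all repairs of $T$ iff $w\in L(W)$.*

*Proof.* "⟸". Suppose that a repair $P$ omits $s$. By Lemma 5, it contains no goal fact. We show that $P$ is not maximal.

Assume first that some slot $p$ is double in $P$. By (D2), all values that $P$ gives to other slots equal one bit $b$. Add the goal facts and $V(q,b)$ for every grid slot $q$. The value $1-b$ still occurs at no slot other than $p$, so (D2) holds. The constant colouring with value $b$ is valid and witnesses (L7) and (L8). The other LTGDs hold because the goal facts and all base facts are present. Hence the enlarged set is consistent.

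Now assume that no slot is double in $P$. By (L2), $P$ has no values in the layers above $k$. Extend its values on grid slots to a choice of the first $k$ layers, and extend this choice to a valid colouring. Add the facts of this colouring and the goal facts. No slot becomes double, and the switch facts witness (L2). Again the enlarged set is consistent.

"⟹". Let $w\notin L(W)$ and take the choice $f$ from Lemma 2(3). The base facts and the $V$-facts of $f$ form a consistent set. Extend it to a repair $P$. Since $f$ has two zeros and two ones, (D2) prevents every slot from being double in $P$. If $s\in P$, then $P$ contains all goal facts. By (L7), it then defines a colouring that extends $f$. This colouring is valid by (L7), (L8), (T5) and Lemma 5, which contradicts the choice of $f$. ∎

**Theorem 7.** *For every non-trivial $L\in\Pi_2^p$ there is a finite set $B$ of DCs and LTGDs, with constants, such that $\forall\mathrm{REP}_B\equiv L$. If $L\in\mathrm{coNP}$, then $B$ can be chosen layered.*

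*Proof.* Take $W$ from Lemma 2 and let $B=B_W$. Given $w$, we can build a database that is complete for $w$ in polynomial time, letting $\mathit{Cmp}$ describe the order of $a_0,\dots,a_n$. By Lemma 6, $L(W)$ reduces to $\forall\mathrm{REP}_B$.

For the converse, let $(T,s)$ be arbitrary. In polynomial time we either decide the instance or compute an equivalent instance of $L(W)$. This suffices because $L(W)$ is non-trivial. Facts violating (D1) lie in no repair, so we delete them and answer no if $s$ is one of them.

*Step 1: free facts.* Call a fact *free* if its relation is not a source. Every DC that mentions such a relation mentions only such relations. We claim that a free fact $s$ is omitted by some repair iff it lies in a minimal inconsistent set $C$ of free facts of $T$. Given $C$, extend $C\setminus\{s\}$ to a repair. Conversely, if a repair $P$ omits $s$, then $P\cup\{s\}$ violates a DC and so contains such a set. These sets have bounded size, so we can decide the instance. From now on, $s$ is not free.

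*Step 2: databases that are not clean.* By (L1) or (L4), every repair containing $s$ contains $o$. If $T$ is not clean, then either $o\notin T$ or $o$ lies in a minimal inconsistent set of base facts. In both cases some repair omits $o$, and we answer no. From now on, $T$ is clean, and (D2) is the only DC that it can violate.

*Step 3: at most one double slot.* If no slot is double in $T$, the only repair is $\mathrm{pre}(T)$. Suppose that $p$ is the only double slot. Consider the four sets
$$T\setminus\{V(p,b)\}\quad\text{and}\quad T\setminus\{V(q,b)\mid q\ne p\text{ a slot}\},\qquad b\in\{0,1\}.$$
Each satisfies (D2), and every subset of $T$ satisfying (D2) lies in one of them. The repairs are therefore the maximal ones among the four sets obtained by applying $\mathrm{pre}$. We list them and decide the instance.

*Step 4: at least two double slots.* Let $q$ be any slot and let $b\in\{0,1\}$. Choose a double slot $p\ne q$ of $T$. The set
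$$\{\text{base facts of }T\}\ \cup\ \{V(p,0),V(p,1)\}\ \cup\ \{V(q',b)\in T\mid q'\text{ a slot}\}$$
is consistent, since $p$ witnesses (L2). Extend it to a repair $P_{q,b}$. This repair contains $V(p',b)$ for a second double slot $p'\ne p$ of $T$. By (D2),
$$V(q,1-b)\notin P_{q,b}.\tag{$*$}$$
Thus no fact that gives a value to a slot lies in all repairs. If $s$ is such a fact, we answer no.

Otherwise $s$ is a $\mathit{Chk}$-fact or, if $k<r$, a switch fact. Suppose that $s$ lies in all repairs. By Lemma 5, $T$ spells a word $w$, the fact $s$ is a goal fact, and every repair contains all goal facts. By (L4) and (L6), $T$ has the base facts required for completeness. For a grid slot $q$ and a bit $b$, (L7) forces $P_{q,b}$ to give $q$ some value. By $(*)$, this value is $b$. So $T$ contains both values for every grid slot, and it is complete for $w$.

We therefore check whether $T$ is complete for some word $w$ and $s$ is a goal fact. If not, we answer no. If so, we output $w$, which is correct by Lemma 6. ∎

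In particular, some fixed sets of DCs and LTGDs make cautious reasoning equivalent to graph isomorphism, to the decision version of factoring, or to solving parity games. Others make it complete for $\mathrm{P}^{\mathrm{NP}}$ or for any given level of the Boolean hierarchy.

### 3.4 The Role of Collective Attacks

For layered constraints with binary DCs, deleting facts amounts to fixing part of a repair. The resulting instances cannot be made easy as in Step 4, since they can be used to construct a repair that omits $s$. A similar argument applies to brave reasoning, even with collective attacks.

**Theorem 8.** *Let $L\in\mathrm{NP}$ and let $B$ be a set of DCs and LTGDs. Search reduces to decision for $L$ in each of the following cases:*

1. *$L\equiv\mathrm{REP}_B$ or $L\equiv\exists\mathrm{REP}_B$;*
2. *$B$ is layered, all its DCs are binary, and $\overline L\equiv\forall\mathrm{REP}_B$.*

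*Proof.* The property is invariant under $\equiv$: one reduction transfers the witness relation, and the other answers the oracle queries. So it suffices to treat the repair problems themselves.

(1) A witness is a consistent subset that is non-empty or contains $s$, respectively. Delete facts (other than $s$) one at a time, as long as the answer remains yes. The final database contains a witness and none of its proper subsets does. Hence it is itself a witness.

(2) Call a fact free if its relation is not a source. Since $B$ is layered, the repairs are the sets $\mathrm{pre}(Q\cup T')$, where $Q$ is a maximal consistent set of free facts and $T'$ is the set of non-free facts. Repairs can thus be recognised in polynomial time, and one can be constructed greedily. As a witness for a no-instance we use a repair omitting $s$.

First delete the facts that violate a DC on their own. Say that two remaining facts *conflict* if together they violate a DC. For a free fact $h$, let $T_h$ be $T$ without the facts that conflict with $h$. The repairs of $T_h$ are exactly the repairs of $T$ that contain $h$.

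If $T$ has no conflict, output $\mathrm{pre}(T)$. Otherwise pick a fact $f$ that is in a conflict. Every repair contains $f$ or a fact conflicting with $f$. Among these facts, the oracle finds an $h$ such that some repair of $T_h$ omits $s$. We continue with $T_h$, which is strictly smaller than $T$. If $s$ is deleted at any point, any repair of the remaining database is a witness. ∎

Combining Theorems 7 and 8 with the language of Bellare and Goldwasser gives the following separation.

**Corollary 9.** *Assume $\mathrm{EE}\ne\mathrm{NEE}$. Then some $L\in\mathrm{NP}$ is not equivalent to $\mathrm{REP}_B$ or $\exists\mathrm{REP}_B$ for any set $B$ of DCs and LTGDs. Moreover, $L$ can be chosen so that $\overline L\equiv\forall\mathrm{REP}_B$ holds for some layered $B$, but for no layered $B$ whose DCs are all binary.*

## 4 The Case of Keys and Inclusion Dependencies

Corollary 9 leaves room for a P versus NP-complete dichotomy for repair existence and brave reasoning. We now rule this out, unless $\mathrm P=\mathrm{NP}$, using only IDs and at most one key per relation.

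These constraints cannot force two values to differ, and they cannot restrict an attribute to a finite alphabet. We therefore describe a computation by equations and use a separate copy of the alphabet at each time step. The equations allow the computation to be cut off only at prescribed times.

### 4.1 Simulating a Machine via Keys and IDs

Let $A$ be a set of positive integers such that $m\in A$ is decidable in time polynomial in $m$. Put $\kappa_A(N)=\max(\{0\}\cup\{m\in A\mid m\le N\})$.

Take a deterministic machine $M$ that starts on a blank one-way infinite tape and runs in rounds $m=1,2,\dots$. In round $m$ it decides whether $m\in A$. If so, it enters a special state once, at a time that we denote by $n_m-1$. It enters this state at no other time. We may assume $m<n_m\le\mathrm{poly}(m)$. Since its round counter grows, $M$ never repeats a configuration.

Write the configuration at time $i$ as $c_i\colon\mathbb N\to\Gamma$, where the symbol under the head also carries the state. Let $\square$ be the blank, so that $c_i(j)=\square$ for $j>i$. There is a map $\Delta\colon\Gamma^3\to\Gamma$ with
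$$c_{i+1}(j)=\Delta\big(c_i(j-1),c_i(j),c_i(j+1)\big),\qquad c_i(-1):=\square.$$
Let $a_0=c_0(0)$. A symbol is *locked* if it carries a state other than the special one.

We use a constant symbol $0$, a unary symbol $\sigma$, a unary function symbol $a$ for each $a\in\Gamma$, and the further function symbols in the following equations. Intuitively, $\sigma$ is the successor and $a(x)$ is the copy of $a$ at time $x$.

- **(E1)** $\mathrm{add}(x,0)=x$ and $\mathrm{add}(x,\sigma y)=\sigma\,\mathrm{add}(x,y)$.
- **(E2)** $\mathrm{sep}_{ab}(x,a(x))=x$ and $\mathrm{sep}_{ab}(x,b(x))=\sigma x$, for $a\ne b$ in $\Gamma$.
- **(E3)** $\mathrm{step}(a(x),b(x),c(x))=d(\sigma x)$, whenever $\Delta(a,b,c)=d$.
- **(E4)** $\mathrm{cell}(0,0)=a_0(0)$ and $\mathrm{cell}(0,\sigma y)=\square(0)$.
- **(E5)** $\mathrm{cell}(\sigma x,0)=\mathrm{step}(\square(x),\mathrm{cell}(x,0),\mathrm{cell}(x,\sigma0))$ and $\mathrm{cell}(\sigma x,\sigma y)=\mathrm{step}(\mathrm{cell}(x,y),\mathrm{cell}(x,\sigma y),\mathrm{cell}(x,\sigma\sigma y))$.
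- **(E6)** $\mathrm{lock}(a(x))=\sigma x$ if $a$ is locked, and $\mathrm{lock}(a(x))=x$ otherwise.
- **(E7)** $\mathrm{back}(x,\sigma x)=x$ and $\mathrm{back}(x,\sigma\,\mathrm{lock}(\mathrm{cell}(x,y)))=\mathrm{lock}(\mathrm{cell}(x,y))$.

**Definition 10.** The schema of $B_A$ has a relation $F_f$ for the graph of each function symbol $f$, including $0$, with the argument positions as its key. It also has a relation $S$ with one attribute for each subterm of the equations. The IDs are:

- $S[\boldsymbol\tau,f(\boldsymbol\tau)]\subseteq F_f$ for each subterm $f(\boldsymbol\tau)$;
- $S[\boldsymbol\tau,\tau']\subseteq F_f$ for each equation $f(\boldsymbol\tau)=\tau'$;
- $S[y,x]\subseteq S[x,y]$, $\ S[x,0]\subseteq S[x,y]$ and $S[x,\sigma y]\subseteq S[x,y]$.

An attribute $\tau$ may occur up to three times in one of these lists. To avoid repetitions, we give $S$ two further attributes $\tau_1,\tau_2$ for each $\tau$ and use them in place of the repeated occurrences. We add a binary relation $I$ whose key is its first attribute, and we include each of $S[\tau,\tau_1]$, $S[\tau,\tau_2]$, $S[\tau_1,\tau]$ and $S[\tau_1,\tau_2]$ in $I$. The first two IDs force $\tau_1=\tau_2$, and the last two force $\tau=\tau_2$.

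Finally, we add a *group* attribute $\gamma$ to every relation, to every key, and to both sides of every ID. We then add $R[\gamma]\subseteq S[\gamma]$ for each relation $R\ne S$.

Facts with different group values do not interact. Within one group of a consistent database, each $F_f$ is a partial function. Each $S$-fact is determined by its entries for $(x,y)$, and the equations hold at that pair.

### 4.2 Upper and Lower Bounds

**Lemma 11.** *There is a constant $e$, depending on $A$, with the following property. If $P\models B_A$, $|P|\le N$ and $s\in P$, then $s$ lies in a consistent subset of $P$ with at most $(\kappa_A(N)+2)^e$ facts.*

*Proof.* Restrict $P$ to the group of $s$. It contains an $S$-fact, which we take to be $s$ if possible. Let $(u,v)$ be its entries for $(x,y)$. The pairs of $S$-facts are closed under sending $(x,y)$ to $(y,x)$, to $(x,0)$ and to $(x,\sigma y)$. With $t_i=\sigma^i0$, they therefore include all pairs $(u,t_i)$, $(v,t_i)$ and $(t_i,t_j)$. Induction on $i$ with (E3)–(E5) gives
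$$\mathrm{cell}(t_i,t_j)=a(t_i)\quad\text{for }a=c_i(j),\qquad i,j\ge0.$$

Suppose that $\sigma t_i\ne t_i$ for all $i$. By (E2), the elements $a(t_i)$ with $a\in\Gamma$ are then distinct for each $i$. Since $P$ is finite, $t_i=t_{i'}$ for some $i<i'$. It follows that $c_i=c_{i'}$, a contradiction. Hence there is a least $n$ with $\sigma t_n=t_n$. The elements $t_0,\dots,t_n$ are distinct, so $n\le N$.

Suppose that $n\ge1$ and that some $c_{n-1}(j)$ is locked. By (E6), $\mathrm{lock}(\mathrm{cell}(t_{n-1},t_j))=t_n$. Since $\sigma t_{n-1}=\sigma t_n=t_n$, the two equations (E7) give
$$t_{n-1}=\mathrm{back}(t_{n-1},t_n)=t_n,$$
a contradiction. Thus either $n=0$, or $M$ is in its special state at time $n-1$. In the latter case $n=n_m$ for some $m\in A$ with $m\le N$. In both cases, $n$ is polynomially bounded in $\kappa_A(N)+2$.

By (E1), $\sigma^iu=\mathrm{add}(u,t_i)$, and likewise for $v$. So the $\sigma$-orbits of $u$, $v$ and $0$ each have at most $n+1$ elements. At most $9(n+1)^2$ pairs are therefore reachable from $(u,v)$ by the three operations. Take their $S$-facts, the $F_f$- and $I$-facts that these require, and $s$. This set is consistent and has size $O((n+1)^2)$. ∎

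**Lemma 12.** *From a 3-CNF formula $\varphi$ whose length $|\varphi|$ lies in $A$, one can compute in polynomial time a database $T_\varphi$ and a fact $s$ such that the following are equivalent: $\varphi$ is satisfiable; $s$ lies in some repair of $T_\varphi$; $T_\varphi$ has a non-empty repair.*

*Proof.* Let $n=n_{|\varphi|}$. We interpret the function symbols over $\{0,\dots,n\}\cup(\Gamma\times\{0,\dots,n-1\})$. For $i,j\in\{0,\dots,n\}$, put
$$\sigma i=\min(i+1,n),\qquad\mathrm{add}(i,j)=\min(i+j,n),\qquad a(i)=\begin{cases}(a,i)&i<n,\\ n&i=n,\end{cases}$$
and $\mathrm{cell}(i,j)=a(i)$ for $a=c_i(j)$.

Equations (E1) and (E4) hold. Equations (E2), (E3) and (E6) can be read as definitions. They are unambiguous because the elements $(a,i)$ are distinct and all their terms evaluate to $n$ at $x=n$. Equation (E5) holds because $c_i$ is blank from position $n$ on when $i<n$, and both sides equal $n$ when $\sigma x=n$. For (E7), put $\mathrm{back}(i,\sigma i)=i$ for all $i$, and $\mathrm{back}(i,i+2)=i+1$ for $i\le n-2$. This suffices because $c_{n-1}$ has no locked symbol.

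The $S$-facts for all pairs in $\{0,\dots,n\}^2$, together with the facts they require, thus form a consistent database $P_n$ of polynomial size. We use one fresh group value. Let $s$ be the $F_0$-fact of $P_n$.

Number the clauses of $\varphi$ as $1,\dots,h$, where $h<n$. Give each element $i\in\{1,\dots,h\}$ one copy for each literal of clause $i$. Let $T_\varphi$ contain every fact obtained from a fact of $P_n$ by replacing each occurrence of such an element by one of its copies, provided that the resulting fact contains no complementary literals. Arities are fixed, so $T_\varphi$ has polynomial size.

If $\varphi$ is satisfiable, choose a true literal in each clause. This yields a copy of $P_n$ inside $T_\varphi$ that contains $s$, and the copy extends to a repair. Conversely, a non-empty consistent subset contains $S$-facts for all pairs $(t_i,t_j)$, as in Lemma 11. Its $F_0$- and $F_\sigma$-facts come from those of $P_n$, so $t_i$ is a copy of $i$ for $1\le i\le h$. These copies select one literal from each clause, and no two selected literals are complementary. Hence $\varphi$ is satisfiable. ∎

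### 4.3 Intermediate Complexities

**Theorem 13.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $X$ be $\mathrm{REP}$ or $\exists\mathrm{REP}$. Consider sets of constraints consisting of IDs and at most one key per relation.*

1. *There are such sets $B_0,B_1,\dots$ for which the problems $X_{B_i}$ are pairwise incomparable under polynomial-time Turing reductions. In particular, none is in $\mathrm P$ and none is NP-complete.*
2. *It is undecidable whether a given such set $B$ has $X_B\in\mathrm P$.*

*Proof.* By Lemma 11, trying all small subsets decides $X_{B_A}$ on inputs of size at most $N$ in time $N^{O((\kappa_A(N)+2)^e)}$.

(1) Enumerate all programs. Say that a program *$m$-fails* on $\varphi$ if it does not correctly decide the satisfiability of $\varphi$ within $|\varphi|^{m^m}$ steps. Since $\mathrm P\ne\mathrm{NP}$, every program $m$-fails on infinitely many formulas, for every $m$. Hence there is a computable function $\rho$ with $\rho(m)>m$ such that each of the first $m$ programs $m$-fails on some $\varphi$ with
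$$m<|\varphi|\quad\text{and}\quad|\varphi|^m\le\rho(m).$$
By increasing $\rho$, we may assume that it is time-constructible. Put $m_1=2$ and $m_{j+1}=\rho(m_j)$. Let $A_i$ be the union of the intervals $(m_j,m_{j+1}]$ for which $j$ is an odd multiple of $2^i$. By time-constructibility, $m\in A_i$ is decidable in time polynomial in $m$. Let $B_i=B_{A_i}$.

Suppose that $X_{B_i}$ Turing-reduces to $X_{B_{i'}}$ in polynomial time, where $i\ne i'$. Consider the program that applies Lemma 12, runs the reduction, and answers its queries by trying small subsets. It decides satisfiability whenever $|\varphi|\in A_i$. Its queries have size at most $|\varphi|^d$ for some constant $d$.

Take a large odd multiple $j$ of $2^i$ and let $m=m_j$. Let $\varphi$ be a formula, within the bounds above, on which this program $m$-fails. Then $|\varphi|\in A_i$, and all queries have size at most $|\varphi|^d\le|\varphi|^m\le m_{j+1}$. Since $\kappa_{A_{i'}}(m_{j+1})\le m$, the program gives the correct answer in time $|\varphi|^{O((m+2)^e)}$. For large $j$ this is at most $|\varphi|^{m^m}$, a contradiction. The last sentence of (1) follows because all these problems are in NP.

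(2) Given a Turing machine, let $A$ be the set of $m$ such that it halts on empty input within $m$ steps. The set $B_A$ is computable from the machine. If the machine never halts, then $\kappa_A=0$ and $X_{B_A}\in\mathrm P$. Otherwise $A$ is cofinite, and $X_{B_A}$ is NP-complete by Lemma 12. ∎

## 5 Concluding Remarks

**Overview.** The tractable and the $\Pi_2^p$-complete cases of [1] are the two ends of a range in which every degree occurs. Classifying cautious reasoning for all fixed sets of DCs and LTGDs would amount to classifying all of $\Pi_2^p$. For layered constraints, this finer view separates collective from individual attacks among facts, provided that $\mathrm{EE}\ne\mathrm{NEE}$. Under the same assumption, brave reasoning misses some degrees of NP. It nevertheless has no dichotomy, even for keys and IDs, unless $\mathrm P=\mathrm{NP}$.

**Discussion and Future Work.** Theorem 8(2) needs layering, and we do not know whether non-layered sets of FDs and IDs realise every degree in $\Pi_2^p$. Theorem 8(1) gives a necessary condition on the degrees of brave reasoning, and an exact description remains open. Finally, the IDs in Section 4 are cyclic and are not foreign keys in the strict sense. It would be interesting to know whether Theorem 13 holds for strict foreign keys when several keys per relation are allowed.

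## References

1. Y. Mahmood, J. Virtema, T. Barlag, A.-C. Ngonga Ngomo. Inconsistent databases and argumentation frameworks with collective attacks. arXiv:2605.03954, 2026.
2. F. Afrati, P. Kolaitis. Repair checking in inconsistent databases: algorithms and complexity. *ICDT*, 2009.
3. M. Bellare, S. Goldwasser. The complexity of decision versus search. *SIAM J. Comput.* 23(1), 1994.
4. M. Bienvenu, C. Bourgaux. Querying and repairing inconsistent prioritized knowledge bases: complexity analysis and links with abstract argumentation. *KR*, 2020.
5. M. Bodirsky, M. Grohe. Non-dichotomies in constraint satisfaction complexity. *ICALP*, 2008.
6. A. Chandra, M. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Comput.* 14(3), 1985.
7. J. Chomicki, J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Inf. Comput.* 197, 2005.
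8. T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.
9. G. Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? *ACM Trans. Comput. Log.* 16(1), 2015.
10. M. Hannula, J. Wijsen. A dichotomy in consistent query answering for primary keys and unary foreign keys. *PODS*, 2022.
11. A. Hernich, C. Lutz, F. Papacchini, F. Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. *PODS*, 2017.
12. P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42(2), 2017.
13. R. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22(1), 1975.
14. A. Lubiw. Some NP-complete problems similar to graph isomorphism. *SIAM J. Comput.* 10(1), 1981.
15. C. Lutz, F. Wolter. On the relationship between consistent query answering and constraint satisfaction problems. *ICDT*, 2015.
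16. L. Marconi, R. Rosati. Consistent query answering for existential rules with closed predicates. arXiv:2401.05743, 2024.
17. J. Mitchell. The implication problem for functional and inclusion dependencies. *Inf. Control* 56(3), 1983.
18. U. Schöning. A uniform approach to obtain diagonal sets in complexity classes. *Theor. Comput. Sci.* 18, 1982.
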